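# Minimax Regret of Edge Service Placement with Overlapping Coverage: A Cut Formula for Heterogeneous Context Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An application service provider (ASP) that rents $b$ of $N$ edge sites must learn user demand from the contexts that the sites monitor. Chen, Xu, Ren and Zhou allowed coverage to overlap and gave each site $n$ its own context space, of dimension $D_n$ and Hölder smoothness $\alpha_n$. With $\beta_n=D_n/\alpha_n$, they obtained regret $\tilde O(T^{1-1/\theta})$ for $\theta=3+\max_n\beta_n$, and left lower bounds open. We determine the minimax regret for every coverage layout, up to factors independent of the horizon $T$. As in their model, all sites covering a user must agree on its mean demand. Suppose that users are i.i.d. within each coverage region, and that each site sees comparable context distributions in all of its regions. Then the regret is $\Theta(T^{1-1/\theta})$ with

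$$\theta=\max_{\mathcal B}\ \min\Big\{a(\mathcal B)+2,\ \frac{a(\mathcal B)+g(\mathcal B)}2\Big\}.$$

Here $\mathcal B$ ranges over nonempty sets of regions, $a$ is the smallest $\beta_n$ among sites covering part of $\mathcal B$, and $g$ is the smallest among those that also cover a region outside $\mathcal B$. The lower bound assumes $1\le b<N$ and more than $b$ users per region, and it holds even if all demands are revealed. Thus the best exponent for a group of users can depend on sites that never cover them, and can beat the classical nonparametric rate of every site that does. We also give the exact exponents for arbitrary arrivals, and for stationary arrivals preceded by a log of contexts.

## I. Introduction

Shared edge platforms let an ASP rent computing resources at small-cell base stations (SBSs). Demand is seen only where the service is deployed, so a budget-limited ASP has to learn while it places. Chen, Xu, Ren and Zhou [1] modeled this as a contextual combinatorial bandit. Two features distinguish their model. Each SBS has its own context space, because privacy preferences differ between locations. Coverage may also overlap, so one user can appear in several context spaces at once.

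Their algorithm for this setting, SEEN-O, has the regret bound $\tilde O(T^{(2\alpha+D)/(3\alpha+D)})$, evaluated at the worst SBS. Standard results suggest that the right exponent is $(\alpha+D)/(2\alpha+D)$, perhaps evaluated at the best SBS that covers each user. We show that this guess is correct for arbitrary arrivals. For a stationary population it can be beaten by a polynomial factor.

The reason is that a user seen by two SBSs is informative even when it is not served. It certifies that a point in one context space and a point in another have the same mean demand. Such certificates are free and noiseless. Chains of them can connect a user to a distant SBS with a small context space, where noisy observations are cheap to pool. The difficulty is that consecutive users in a chain must nearly coincide in the context space of an intermediate SBS. If that space is large, coincidences are rare.

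In this paper we find exactly how much these chains are worth. We prove a lower bound for every cut of the coverage layout (Theorem 1). We then give an algorithm that matches the strongest of these bounds, with no logarithmic gap (Theorem 2). For example, take three SBSs along a road, with Lipschitz demand and dimensions $3,4,1$. The bound of [1] has exponent $6/7$. The minimax exponent is $4/5$ for arbitrary arrivals and $5/7$ for stationary arrivals.

Section II discusses earlier work and Section III gives the model. Sections IV and V present the lower bound and the algorithm. Section VI treats logged contexts, Section VII works out examples, and Section VIII concludes. Proofs of the theorems are in the appendices.

## II. Related Work

The exponent $(2\alpha+D)/(3\alpha+D)$ appears in [1] and in related work on caching [2] and volatile arms [3]. Nika, Elahi and Tekin [4] improved it for Lipschitz outcomes to $(\bar D+1)/(\bar D+2)+\epsilon$, where $\bar D$ is an approximate optimality dimension of one common context space. Lower bounds of this classical form are known for ordinary contextual bandits [5]–[7]. Recently, Qin and Zhang [8] obtained minimax bounds for contextual combinatorial semi-bandits in terms of the size of a known function class. None of these works uses unserved users to relate different context spaces. Our result for arbitrary arrivals is a short step from them and serves as a baseline. The main contribution is the stationary case.

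The closest idea is co-training. Blum and Mitchell [9] assumed that each of two views determines a label. They observed that unlabeled examples form a graph whose components share labels, and our linking step is their idea. Later multi-view analyses treat, for example, linear regression [10]. Graphs on unlabeled points also give optimal rates for regression on manifolds [11]. We know of no earlier minimax rate for a network of Hölder views of unequal dimensions, in either regression or bandits.

Several tools are borrowed. The lower bound uses the usual bump functions [6]. Pairs of observations falling in one small cell also govern rates in functional estimation [12]. We count chains by the second-moment method for random subgraphs [13], and we remove logarithms with a confidence bonus in the spirit of MOSS [14].

## III. System Model

### A. Coverage Layout and ASP Utility

The SBSs are indexed by $\mathcal N=\{1,\dots,N\}$. A *region* is a nonempty set $A\subseteq\mathcal N$, standing for the area covered by exactly the SBSs in $A$. The *layout* $\mathcal A$ is the family of regions that occur, and every SBS belongs to at least one. Each slot brings $M$ users to each region, so there are $M_0=M|\mathcal A|$ users per slot. Users of different slots are treated as distinct.

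A user $m$ in region $A_m$ has a demand $d_m\in[0,1]$. At each $n\in A_m$ it has a context $x_{n,m}\in[0,1]^{D_n}$, where $D_n\ge1$, and a delay reduction $\tilde u_{n,m}\in[0,1]$.

In slot $t$ the ASP sees all current contexts and delay reductions, and rents a set $\mathcal S^t$ of at most $b$ SBSs. It then observes $d_m$ for each *served* user, meaning one with $A_m\cap\mathcal S^t\ne\emptyset$. Its utility is $\sum_m u_m(\mathcal S^t)d_m$, where

$$u_m(\mathcal S)=\max_{n\in\mathcal S\cap A_m}\tilde u_{n,m},$$

and $u_m(\mathcal S)=0$ if the intersection is empty. This is the best-channel association of [1] when edge servers have equal speeds. Our upper bounds hold for any known $u_m(\mathcal S)\in[0,1]$ that vanishes on unserved users.

### B. Demand and Arrivals

**Assumption 1 (Hölder Condition).** Each SBS has an unknown function $\mu_n:[0,1]^{D_n}\to[0,1]$ with $|\mu_n(x)-\mu_n(x')|\le L_n\|x-x'\|^{\alpha_n}$, where $L_n>0$ and $0<\alpha_n\le1$.

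**Assumption 2 (Consistency).** Contexts and delay reductions do not react to decisions or demands. Given all of them, the demands are independent, and the mean $\bar d_m$ of $d_m$ equals $\mu_n(x_{n,m})$ for every $n\in A_m$.

Assumption 2 is strong, but it is built into [1]. There a user's mean demand is the value of the demand function at any covering SBS, and SEEN-O records each observation at all of these SBSs.

We consider two arrival models.

- **Arbitrary arrivals.** The contexts form any fixed sequence, as in [1].
- **Stationary arrivals.** The context tuples $(x_{n,m})_{n\in A_m}$ of different users are independent, with an unknown law $P_A$ in region $A$. Let $P_{A,n}$ be the marginal of $P_A$ at SBS $n$. For a constant $\kappa\ge1$,
$$P_{A,n}\le\kappa P_{A',n}\qquad\text{whenever } n\in A\cap A'.\tag{1}$$

Condition (1) says that an SBS sees a comparable population throughout its coverage. It does not require densities or independence between the views of a user.

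### C. Problem Formulation

The oracle knows all means. The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{|\mathcal S|\le b}\sum_{m\text{ in slot }t}u_m(\mathcal S)\bar d_m-\sum_{m\text{ in slot }t}u_m(\mathcal S^t)\bar d_m\Big).$$

The ASP knows the layout, the arrival model and the numbers $D_n,\alpha_n$. Positive constants $c,C$ may depend on these and on $M,L_n,\kappa$, but not on $T$.

## IV. Regret Lower Bound

### A. Cuts of the Layout

Put $\beta_n=D_n/\alpha_n\ge1$. SBS $n$ needs about $\epsilon^{-\beta_n}$ cubes to resolve the mean demand to accuracy $\epsilon$.

**Definition 1 (Gateway).** Let $\emptyset\ne\mathcal B\subseteq\mathcal A$. An SBS *touches* $\mathcal B$ if it belongs to a region in $\mathcal B$. It is a *gateway* of $\mathcal B$ if it also belongs to a region outside $\mathcal B$. Let $a(\mathcal B)$ be the least $\beta_n$ among SBSs touching $\mathcal B$. Let $g(\mathcal B)\ge a(\mathcal B)$ be the least $\beta_n$ among gateways, or $\infty$ if there is none.

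Define

$$\theta_{\rm st}=\max_{\emptyset\ne\mathcal B\subseteq\mathcal A}\min\Big\{a(\mathcal B)+2,\ \frac{a(\mathcal B)+g(\mathcal B)}2\Big\},\qquad \theta_{\rm arb}=2+\max_{A\in\mathcal A}\min_{n\in A}\beta_n.\tag{2}$$

Taking $\mathcal B=\mathcal A$ gives $\theta_{\rm st}\ge3$. Taking single regions gives $\theta_{\rm st}\ge\theta_{\rm arb}-2$. Also $\theta_{\rm st}\le\theta_{\rm arb}$, because $a(\mathcal B)\le\min_{n\in A}\beta_n$ for every $A\in\mathcal B$.

### B. Analysis of the Regret

**Theorem 1 (Lower Bound for $R(T)$).** *Let $1\le b<N$ and $M>b$. Put $\theta=\theta_{\rm st}$ for stationary arrivals and $\theta=\theta_{\rm arb}$ for arbitrary arrivals. For every $T\ge1$ and every algorithm, some instance satisfying Assumptions 1 and 2 has*

$$R(T)\ge c\,T^{1-1/\theta}.$$

*This remains true if all demands are revealed after each slot. In the stationary case every marginal $P_{A,n}$ can be taken uniform.*

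*Proof.* See Appendix A.

The two terms in (2) correspond to two ways of learning. The hard instance divides the users of $\mathcal B$ into about $\epsilon^{-a}$ groups, each with a hidden sign that shifts demand by order $\epsilon$. Learning a sign from the group's own demands takes $\epsilon^{-2}$ observations, so it needs $T\gtrsim\epsilon^{-(a+2)}$. Importing the sign requires one of the group's $T\epsilon^a$ users to meet one of the $T$ outside users in one of a gateway's $\epsilon^{-g}$ cubes. This needs $T^2\gtrsim\epsilon^{-(a+g)}$.

## V. A Matching Algorithm

### A. Algorithm Structure

The algorithm, Link-And-Pool (LAP), takes $\theta$ from (2). Call SBS $n$ an *anchor* if $\beta_n+2\le\theta$. For $j\ge1$, let $\mathcal P_{n,j}$ partition $[0,1]^{D_n}$ into equal cubes of side $1/\lceil2^{j/\alpha_n}\rceil$. Then $|\mathcal P_{n,j}|\le2^{D_n}2^{j\beta_n}$. On each cube $\mu_n$ varies by at most $\Lambda2^{-j}$, where $\Lambda=\max_nL_nD_n^{\alpha_n/2}$.

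Two users are *$j$-linked* if some SBS $n$ covers both and their contexts there lie in one cube of $\mathcal P_{n,j}$. Epoch $e\ge0$ consists of the slots $2^e\le t<2^{e+1}$. Its *archive* holds the contexts of all users of earlier epochs, served or not.

A current user $m_0$ is *$j$-tied* to a cube $p\in\mathcal P_{n,j}$ of an anchor $n$ if there are archived users $m_1,\dots,m_k$, with $0\le k\le\ell$, such that:

- consecutive users in $m_0,\dots,m_k$ are $j$-linked;
- $n$ covers $m_k$, and $x_{n,m_k}\in p$.

The depth $\ell$ depends only on the layout and the $\beta_n$, and is fixed after Lemma 1 in Appendix B. For arbitrary arrivals, $\ell=0$.

**Algorithm 1: LAP.** At the start of epoch $e$, discard past demand observations and set $j^*=\lfloor e/\theta\rfloor$. In each slot of the epoch:

1. For each user $m$, find the largest $j\in\{1,\dots,j^*\}$ for which it is $j$-tied to some anchor cube $p$. Put it in the *class* $(j,n,p)$, of *level* $j$, breaking ties by a fixed rule. Users with no such $j$ form one class of level $0$.
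2. If $m$ has level $j$, let $s$ be the number of demands observed so far in its class, capped at $4^j$. Set $U_m=1$ if $s=0$. Otherwise set $U_m$ to the average of the first $s$ demands plus $2^{j/2}s^{-3/4}$.
3. Rent a set of at most $b$ SBSs that maximizes $\sum_mu_m(\mathcal S)U_m$.
4. Record each observed demand in its user's class.

### B. Analysis of the Regret

**Theorem 2 (Upper Bound for $R(T)$).** *Let Assumptions 1 and 2 hold, with any $b\ge1$ and $M\ge1$. Run LAP with $\theta=\theta_{\rm st}$ for stationary arrivals, or with $\theta=\theta_{\rm arb}$ for arbitrary arrivals. Then $R(T)\le C\,T^{1-1/\theta}$ for all $T\ge1$.*

*Proof.* See Appendix B.

Theorems 1 and 2 determine the minimax regret when $1\le b<N$ and $M>b$. The exponent in [1] corresponds to $\theta=3+\max_n\beta_n>\theta_{\rm arb}$, so it is not optimal for any layout.

### C. Complexity and Scalability

LAP does not need $T$, $L_n$, $\kappa$ or the laws $P_A$. One breadth-first search from the anchor cubes, per level and epoch, finds all ties. Step 3 is the NP-hard placement problem that SEEN-O also solves exactly.

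The number $\theta_{\rm st}$ can be computed in polynomial time. For each threshold $\tau\in\{\beta_1,\dots,\beta_N,\infty\}$, join two regions if they share an SBS with $\beta_n<\tau$. It suffices to maximize in (2) over the connected components of these graphs. Indeed, any $\mathcal B$ is a union of components for $\tau=g(\mathcal B)$, and passing to one of them decreases neither $a$ nor $g$.

## VI. Edge Service Placement with Logged Contexts

SBSs monitor contexts whether or not they are rented, so an ASP may start with a long record of them.

**Theorem 3 (Regret with a Context Log).** *Fix $\gamma\ge1$. Consider stationary arrivals under Assumptions 1 and 2, with $1\le b<N$ and $M>b$. Suppose the ASP is first given the contexts, but not the demands, of $\lceil T^\gamma\rceil$ additional slots. The minimax regret is $\Theta(T^{1-1/\theta_\gamma})$, with constants that may depend on $\gamma$, where*

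$$\theta_\gamma=\max_{\emptyset\ne\mathcal B\subseteq\mathcal A}\min\Big\{a(\mathcal B)+2,\ \frac{a(\mathcal B)+g(\mathcal B)}{2\gamma}\Big\}.$$

*Proof.* See Appendix C.

Let $\mathcal C$ range over the connected components of the SBS overlap graph, and put $\theta_\infty=2+\max_{\mathcal C}\min_{n\in\mathcal C}\beta_n$. The sets $\mathcal B$ without gateways correspond exactly to unions of components. Hence $\theta_\gamma=\theta_\infty$ once $\gamma\ge\max_n\beta_n/3$. With a long enough log, each component learns at the rate of its simplest SBS.

## VII. Examples

### A. Every SBS Has Exclusive Users

Suppose $\{n\}\in\mathcal A$ for every $n$. Then $\theta_{\rm arb}=2+\max_n\beta_n$, whereas

$$\theta_{\rm st}=\max\big\{\max_n\beta_n,\ \theta_\infty\big\}.$$

To see this, note that $\mathcal B=\{\{n\}\}$ contributes at least $\beta_n$. Any set with a gateway contributes at most $\max_n\beta_n$, and the sets without gateways give $\theta_\infty$.

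For a connected network this reads $\theta_{\rm st}=\max\{\max_n\beta_n,\ 2+\min_n\beta_n\}$. One sufficiently simple SBS therefore removes two from the effective dimension of the whole network. Without a log, no algorithm removes more.

### B. Three SBSs on a Road

Let SBSs 1, 2, 3 cover $[0,2)$, $[1,3)$ and $[2,4)$. The regions are $\{1\},\{1,2\},\{2,3\},\{3\}$. Suppose $\beta_3\le\beta_1\le\beta_2$. Sets touched by SBS 3 contribute at most $\beta_3+2$, with equality at $\mathcal A$. The best remaining set is $\{\{1\},\{1,2\}\}$. Hence

$$\theta_{\rm st}=\max\Big\{\beta_3+2,\ \min\Big\{\beta_1+2,\ \frac{\beta_1+\beta_2}2\Big\}\Big\}.$$

The table lists regret exponents for $\alpha_n=1$.

| $(D_1,D_2,D_3)$ | Bound of [1] | Minimax, arbitrary | Minimax, stationary |
|---|---|---|---|
| $(3,4,3)$ | $6/7$ | $4/5$ | $4/5$ |
| $(3,4,1)$ | $6/7$ | $4/5$ | $5/7$ |
| $(3,3,1)$ | $5/6$ | $4/5$ | $2/3$ |
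| $(3,7,1)$ | $9/10$ | $4/5$ | $4/5$ |

In the second row, the users of region $\{1\}$ are covered only by a three-dimensional SBS, whose classical exponent is $4/5$. They benefit from SBS 3, although SBSs 1 and 3 share no user. In the last row the intermediate context space is too large for this transfer to help.

## VIII. Conclusion

We determined the minimax regret in $T$ for edge service placement with overlapping coverage and heterogeneous context spaces, under the consistency assumption of [1]. For stationary arrivals with comparable marginals, the exponent is set by the worst cut of the layout. Three questions remain open here. The first is the sharp dependence of the constants on the network. The second is adaptation to unknown $\alpha_n$. The third is what remains achievable when SBSs disagree about a user's mean demand.

## Appendix A: Proof of Theorem 1

We begin with stationary arrivals. Let $\mathcal B$ attain the maximum in (2), and write $a,g,\theta$ for its values. Thus $a+2\ge\theta$, $a+g\ge2\theta$ and $g\ge\theta$. For a small constant $\eta\in(0,1)$ to be chosen, put

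$$\epsilon=\eta T^{-1/\theta},\qquad \Delta=c_0\epsilon,\qquad c_0=\min\Big\{\frac14,\ \min_n\frac{L_n}{4D_n}\Big\}.$$

**Demand functions.** Let $h_n\ge2$ be the least power of two that is at least $\epsilon^{-1/\alpha_n}$. Divide the context space of SBS $n$ into cubes of side $1/h_n$, and group these into $K_n=h_n^{D_n}/2$ pairs. Then $K_n$ is a power of two and $K_n\ge\epsilon^{-\beta_n}/2$. Index the pairs by the dyadic intervals $J\subseteq[0,1)$ of length $1/K_n$, and call the two cubes of a pair $Q_{n,J}^{+1}$ and $Q_{n,J}^{-1}$.

Draw independent uniform signs $\xi_{n,J}$. On the cube $Q_{n,J}^\omega$, with center $z$, define

$$\mu_n(x)=\tfrac12+\Delta\,\omega\,\xi_{n,J}\Big(1-(2h_n\|x-z\|_\infty)^{D_n}\Big).$$

This function equals $1/2$ on cube boundaries, is $2\Delta D_nh_n$-Lipschitz, and has oscillation at most $2\Delta$. Therefore

$$|\mu_n(x)-\mu_n(x')|\le2\Delta\big(D_nh_n\|x-x'\|\big)^{\alpha_n}\le4D_nc_0\|x-x'\|^{\alpha_n},$$

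and Assumption 1 holds.

**Users.** Each user $m$ independently draws $w_m\in[0,1)$, $\rho_m\in[0,1]$ and $\sigma_m\in\{\pm1\}$, all uniform and independent. For each $n\in A_m$ it also draws an independent uniform point $y_{n,m}$ on the boundary of $[-1,1]^{D_n}$.

Let $J_n(m)$ be the interval of length $1/K_n$ containing $w_m$. Place $x_{n,m}$ in the cube $Q^\omega_{n,J_n(m)}$ with $\omega=\sigma_m\xi_{n,J_n(m)}$, at offset

$$\frac{(1-\rho_m)^{1/D_n}}{2h_n}\,y_{n,m}$$

from its center. For every fixed $\xi$, the cube is uniform and the point is uniform within it. So all marginals are uniform, and (1) holds with $\kappa=1$. Moreover,

$$\mu_n(x_{n,m})=\tfrac12+\Delta\sigma_m\rho_m\qquad\text{for every }n\in A_m.$$

Let $d_m$ be Bernoulli with this mean. Assumption 2 then holds.

**Delay reductions.** Choose $A^\circ\in\mathcal B$ and distinct SBSs $n_1,\dots,n_{b+1}$ with $n_1\in A^\circ$. In every slot, designate distinct users $m_1,\dots,m_{b+1}$ in a fixed way, such that $n_i$ covers $m_i$ and $m_1$ is in region $A^\circ$. This is possible because $M>b$. Set $\tilde u_{n_i,m_i}=1/4$ for $i=1,2$ and $\tilde u_{n_i,m_i}=1$ for $i\ge3$. All other delay reductions are zero.

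The expected utility is now additive, and SBS $n_i$ has value $v_i=\tilde u_{n_i,m_i}\bar d_{m_i}$. We have $v_1,v_2\le3/16$ and $v_i\ge1/4$ for $i\ge3$. Every feasible placement omits some $n_i$, and then loses at least $v_i-\min\{v_1,v_2\}$.

Consider the event $E=\{\rho_{m_1}\ge2/3,\ \rho_{m_2}\le1/3\}$, which has probability $1/9$. On $E$, the difference $v_1-v_2$ has sign $\sigma_{m_1}$ and magnitude at least $\Delta/12$. Interpret renting $n_1$ as the guess $\sigma_{m_1}=+1$, and not renting it as the guess $-1$. On $E$, a wrong guess costs at least $\Delta/12$.

**A symmetry.** Fix a slot $t\le T$ and consider the users of slots $1,\dots,t$. Let $K$ be the least $K_n$ among SBSs touching $\mathcal B$, so $K\ge\epsilon^{-a}/2$. Let $I$ be the dyadic interval of length $1/K$ containing $w_{m_1}$. Let $F$ be the set of users in regions of $\mathcal B$ with $w_m\in I$. Then $m_1\in F$ and

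$$\mathbb E|F|\le1+2M_0T\epsilon^a.\tag{3}$$

Say that a *collision* occurs if some $m\in F$ and some user $m'$ in a region outside $\mathcal B$ are covered by a common SBS $n$ with $J_n(m)=J_n(m')$. Such an $n$ is a gateway. The variables $w_{m'}$ are independent of those of the users in $\mathcal B$, so a union bound gives

$$\Pr\{\text{collision}\}\le2NM_0T\epsilon^g\,(1+2M_0T\epsilon^a)\le2NM_0\eta^\theta(1+2M_0\eta^\theta).\tag{4}$$

If $g=\infty$, the probability is zero.

Condition on all the variables $w,\rho,y$, and suppose there is no collision. Define an involution on the signs $(\sigma,\xi)$. It negates $\sigma_m$ for every $m\in F$, and it negates each sign in the set $\{\xi_{n,J_n(m)}:m\in F,\ n\in A_m\}$ once. This preserves the uniform law of the signs. It also preserves every context, as the following three cases show.

- If $m\in F$, both factors of $\sigma_m\xi_{n,J_n(m)}$ change.
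- If $m\notin F$ is in a region of $\mathcal B$, then $J_n(m)$ is disjoint from $I$, because $K_n\ge K$. All negated $\xi_{n,J}$ have $J\subseteq I$, so neither factor changes.
- If $m$ is in a region outside $\mathcal B$, neither factor changes because there is no collision.

Two paired sign configurations thus give the same contexts and opposite values of $\sigma_{m_1}$. Their demand laws differ only on $F$. For $p,q\in[1/4,3/4]$ with $|p-q|\le2\Delta$, the Bernoulli divergence is at most $(p-q)^2/(q(1-q))\le22\Delta^2$. By Pinsker's inequality, the two laws of all past demands are within total variation $\sqrt{11\Delta^2|F|}$.

The event $E$ is independent of $w$. Averaging over the pairs therefore shows that every algorithm satisfies

$$\Pr\{\text{wrong guess}\mid E\}\ge\tfrac12\Big(1-\Pr\{\text{collision}\}-\sqrt{11\Delta^2\,\mathbb E|F|}\Big).$$

By (3), $\Delta^2\mathbb E|F|\le\eta^2+2M_0\eta^\theta$. In view of (4), we can choose $\eta$, independently of $T$, so that both subtracted terms are at most $1/4$. Each slot then contributes at least $\frac{\Delta}{12}\cdot\frac19\cdot\frac14$ to the regret averaged over $\xi$. Hence some $\xi$ has

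$$R(T)\ge\frac{c_0\eta}{432}\,T^{1-1/\theta}.$$

**Arbitrary arrivals.** Let $A^\circ$ attain the maximum defining $\theta_{\rm arb}$. Take $\mathcal B=\{A^\circ\}$ and $\theta=a(\mathcal B)+2$. Use the same construction, except that users of all other regions have $\rho_m=0$ and every context at the origin, where $\mu_n=1/2$. The involution never changes these contexts, so collisions need not be excluded. Also $\Pr\{E\}\ge1/9$. The same bound follows for the regret averaged over $\xi$ and the contexts, and hence for some fixed choice of both. ∎

## Appendix B: Proof of Theorem 2

We show that the cut conditions guarantee suitable routes to anchors (Lemma 1), and that archived users realize these routes (Lemma 2). Lemma 3 bounds the cost of learning within classes.

A *walk* is a sequence $A_0,n_1,A_1,\dots,n_k,A_k$ of regions and SBSs with $n_i\in A_{i-1}\cap A_i$. Repetitions and $k=0$ are allowed. Fix $\lambda>0$. The *excess* of a nonempty block of consecutive SBSs is the least $\beta_n$ in the block minus $\lambda$.

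The walk is *$\lambda$-admissible* if every division of every prefix of $(n_1,\dots,n_k)$ into consecutive blocks has total excess at most zero. Explicitly,

$$\sum_{s=1}^r\ \min_{i_{s-1}<l\le i_s}\beta_{n_l}\le r\lambda\qquad\text{for all }0=i_0<i_1<\dots<i_r\le k.\tag{5}$$

**Lemma 1 (From Cuts to Walks).** *Suppose every nonempty $\mathcal B\subseteq\mathcal A$ satisfies $a(\mathcal B)+2\le\theta$ or $a(\mathcal B)+g(\mathcal B)\le2\lambda$. Then from every region, some $\lambda$-admissible walk leads to a region containing an anchor.*

*Proof.* Prefixes of admissible walks are admissible. So is a concatenation of two admissible walks. To see this, take a division of a prefix of the concatenation. If a block straddles the junction, delete its part in the first walk, which can only raise its excess. What remains is a division of a prefix of each walk. Thus reachability by admissible walks is reflexive and transitive.

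Among the regions reachable from a given region, choose one whose reachable set $\mathcal B$ is smallest. The regions of $\mathcal B$ are mutually reachable, and no admissible walk starting in $\mathcal B$ leaves it. It suffices to show that $a+2\le\theta$, where $a=a(\mathcal B)$ and $g=g(\mathcal B)$.

Suppose not. Then $a+g\le2\lambda$, and so $a\le\lambda$. Choose a gateway $n^\dagger\in A'\cap A''$ with $\beta_{n^\dagger}=g$, where $A'\in\mathcal B$ and $A''\notin\mathcal B$. Choose $n^\circ\in A^\circ\in\mathcal B$ with $\beta_{n^\circ}=a$. Let $W=(n_1,\dots,n_k)$ be the SBS sequence of an admissible walk from $A'$ to $A^\circ$. This walk stays in $\mathcal B$, so every $\beta_{n_i}\ge a$.

Now step from $A^\circ$ to itself through $n^\circ$, retrace $W$, and cross to $A''$. The resulting sequence is

$$(n^\circ,n_k,\dots,n_1,n^\dagger).$$

We claim that it is admissible. Divide any prefix into blocks. The first block has excess $a-\lambda\le0$, which settles the case of one block. Otherwise there are two cases.

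- *The last block is $(n^\dagger)$.* The first and last blocks have total excess $a+g-2\lambda\le0$. The middle blocks, read backwards, divide a prefix of $W$. Their total excess is also at most zero.
- *The last block is not $(n^\dagger)$.* Delete $n^\dagger$ if it is present, which can only raise the excess. Read backwards, the blocks after the first divide a segment $(n_i,\dots,n_{i'})$ of $W$. If $i=1$, their total excess is at most zero. If $i>1$, replace the first block by $(n_1,\dots,n_{i-1})$, whose excess is at least $a-\lambda$. This gives a division of a prefix of $W$, so the total is at most zero.

We have found an admissible walk leaving $\mathcal B$, a contradiction. ∎

For stationary arrivals, (2) gives the hypothesis of Lemma 1 with $\lambda=\theta=\theta_{\rm st}$. Fix one such walk for each region, and let $\ell$ be the largest of their lengths.

**Lemma 2 (From Walks to Chains).** *Consider stationary arrivals and a fixed $\lambda$-admissible walk $A_0,n_1,\dots,n_k,A_k$. Suppose the archive contains at least $H-1$ slots, where $H\ge1$, and put $\delta=(2^{j\lambda}/H)^{1/2}$. With probability at least $1-C\delta$, a new user in $A_0$ starts a chain of $j$-links through archived users in $A_1,\dots,A_k$. The constant $C$ does not depend on $j$ or $H$.*

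*Proof.* We may assume $k\ge1$, $\delta\le1$ and $H\ge2k+2$, since otherwise the claim is trivial for large $C$. Choose in advance disjoint groups $G_1,\dots,G_k$ of $q\ge H/(2k)$ archived users, with $G_i$ in region $A_i$. Identify users with their context tuples.

Write $P_i=P_{A_i}$ and $K_i=|\mathcal P_{n_i,j}|$. Let $p_i(v)$ be the cube of $\mathcal P_{n_i,j}$ containing the context of $v$ at $n_i$. For a cube $p$ of this partition, let $P_i(p)$ be its probability under $P_{A_i,n_i}$. Call $p$ *rare* if $P_i(p)<\delta/K_i$. Define

$$f_i(v,v')=\frac{\mathbf 1\{p_i(v)=p_i(v')\text{ and this cube is not rare}\}}{P_i(p_i(v))},$$

with value zero when the indicator vanishes. The definition and (1) give

$$\int f_i(v,v')\,P_i(dv')\le1,\qquad\int f_i(v,v')\,P_{i-1}(dv)\le\kappa,\qquad f_i\le K_i/\delta.\tag{6}$$

For the new user $v_0\sim P_0$, put

$$Z=q^{-k}\sum_{v_1\in G_1,\dots,v_k\in G_k}\ \prod_{i=1}^kf_i(v_{i-1},v_i).$$

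If $Z>0$, the required chain exists.

*First moment.* The kernels $f_i(v,v')P_i(dv')$ define a Markov chain that is killed on meeting a rare cube, and $\mathbb EZ$ is its survival probability. By (6), its law after $i-1$ steps is at most $\kappa^{i-1}P_{i-1}$. Rare cubes have total $P_i$-probability at most $\delta$, hence total $P_{i-1}$-probability at most $\kappa\delta$. Therefore

$$1-\mathbb EZ\le\sum_{i=1}^k\kappa^i\delta\le C\delta.$$

*Second moment.* For $i<i'$, let $f_{i,i'}(v_i,v_{i'})$ be the integral of $f_{i+1}\cdots f_{i'}$ over the intermediate users. Pick any $l$ with $i<l\le i'$, and bound $f_l$ by $K_l/\delta$. Integrate the factors before $f_l$ in reverse order, using the first inequality in (6). Integrate those after $f_l$ in forward order, using the second. This yields

$$\sup f_{i,i'}\le\kappa^k\delta^{-1}\min_{i<l\le i'}K_l.\tag{7}$$

Expand $Z^2$ as an average over pairs of sequences $(v_1,\dots,v_k)$. Pairs that share no user are independent given $v_0$, and contribute at most $1$ in total.

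Now consider the pairs that share users exactly at positions $i_1<\dots<i_r$, where $r\ge1$, and set $i_0=0$. They make up at most a fraction $q^{-r}$ of all pairs. Integrate out the unshared users. The factors after position $i_r$ integrate to at most $1$, so each such pair has expectation at most

$$\mathbb E\prod_{s=1}^rf_{i_{s-1},i_s}(v_{i_{s-1}},v_{i_s})^2\ \le\ \prod_{s=1}^r\sup f_{i_{s-1},i_s}\ \le\ C\,\delta^{-r}\,2^{jr\lambda}.$$

The first inequality holds because the unsquared product has expectation at most $1$. The second follows from (7), the bound $K_l\le C2^{j\beta_{n_l}}$, and admissibility (5). These pairs thus contribute at most

$$C\Big(\frac{2^{j\lambda}}{\delta H}\Big)^r=C\delta^r\le C\delta.$$

There are fewer than $2^k$ choices of shared positions, so $\mathbb EZ^2\le1+C\delta$. Finally,

$$\Pr\{Z=0\}\le\mathbb E(Z-1)^2=(\mathbb EZ^2-1)+2(1-\mathbb EZ)\le C\delta.\qquad∎$$

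**Lemma 3 (Pooling).** *Condition on all contexts and delay reductions. Let $j(\cdot)$ denote the level of a class or a user. The expected regret of LAP in any initial part of an epoch is at most*

$$C\sum_{\text{classes }\mathcal K}2^{j(\mathcal K)}+C\sum_{\text{users }m}2^{-j(m)},$$

*where the sums run over that epoch.*

*Proof.* The conditioning fixes the classes. By Assumption 2, the means of $j$-linked users differ by at most $\Lambda2^{-j}$. So the means within a class of level $j$ differ by at most $\Lambda'2^{-j}$, where $\Lambda'=\max\{1,(2\ell+1)\Lambda\}$.

Fix a class $\mathcal K$ of level $j$. Put $B(s)=2^{j/2}s^{-3/4}$ for $s\ge1$ and $B(0)=1$. Let $Y_s$ be the sum of $d_m-\bar d_m$ over the first $s$ served users of the class, padded with zeros if there are fewer. The decision to serve a user precedes the observation of its demand. Hence $(Y_s)$ is a martingale with increments in $[-1,1]$. The Doob and Azuma inequalities give $\mathbb E\max_{s\le n}|Y_s|^4\le Cn^2$. Define

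$$\Xi_{\mathcal K}=\max_{1\le s\le4^j}\big(|Y_s|/s-B(s)\big)^+.$$

Split the range of $s$ into intervals $[2^i,2^{i+1})$, and use $(z-B)^+\le z^4/B^3$ for $z\ge0$. This gives

$$\mathbb E\,\Xi_{\mathcal K}\le C\sum_{i=0}^{2j}\frac{2^{-2i}}{B(2^{i+1})^3}\le C\,2^{-3j/2}\sum_{i=0}^{2j}2^{i/4}\le C2^{-j}.\tag{8}$$

For a user $m$ of this class, let $s_m$ be the count used in Step 2 and write $B_m=B(s_m)$. With $e_m=\Xi_{\mathcal K}+\Lambda'2^{-j}$, we have

$$-e_m\le U_m-\bar d_m\le2B_m+e_m.$$

Let $\mathcal S^*$ be the oracle's placement in slot $t$. By Step 3, the regret of that slot is at most

$$\sum_mu_m(\mathcal S^*)(\bar d_m-U_m)+\sum_mu_m(\mathcal S^t)(U_m-\bar d_m)\le2\sum_me_m+2\sum_{m\text{ served}}B_m.$$

By (8), $\mathbb Ee_m\le C2^{-j(m)}$. Within a class, each count $s<4^j$ is used by at most $M_0$ served users, because the count rises after any slot in which a member is served. These users contribute at most $M_0\sum_{s<4^j}B(s)\le5M_02^j$ to the sum of the $B_m$. Every other served user has $B_m=B(4^j)=2^{-j}$. Summing over slots and classes proves the lemma. ∎

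**Proof of Theorem 2.** Consider epoch $e$ and put $H=2^e$. The archive has $H-1$ slots, and $2^{j^*}\le H^{1/\theta}<2^{j^*+1}$. Classes of positive level are indexed by anchor cubes, so there are at most $C2^{j(\theta-2)}$ classes of level $j$. Thus

$$\sum_{\mathcal K}2^{j(\mathcal K)}\le C\sum_{j\le j^*}2^{j(\theta-1)}\le CH^{1-1/\theta}.$$

For arbitrary arrivals, every region contains an anchor by the definition of $\theta_{\rm arb}$. So every user has level $j^*$.

For stationary arrivals, a user of level $j<j^*$ is not $(j+1)$-tied to any anchor cube. By Lemmas 1 and 2, this has probability at most $C(2^{(j+1)\theta}/H)^{1/2}$. Since $\theta\ge3$, the following sum is dominated by its last term:

$$\mathbb E\,2^{-j(m)}\le2^{-j^*}+CH^{-1/2}\sum_{j<j^*}2^{j(\theta/2-1)}\le C2^{-j^*}\le CH^{-1/\theta}.\tag{9}$$

The epoch has $M_0H$ users. In both models, Lemma 3 therefore bounds its regret by $CH^{1-1/\theta}$. Summing over the epochs with $2^e\le T$ completes the proof. ∎

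## Appendix C: Proof of Theorem 3

Write $\theta=\theta_\gamma$. Taking $\mathcal B=\mathcal A$ again gives $\theta\ge3$.

For the lower bound, follow Appendix A with a set $\mathcal B$ attaining $\theta_\gamma$. Now $a+2\ge\theta$, $a+g\ge2\gamma\theta$ and $g\ge\gamma\theta$. Include the logged users in $F$ and in the definition of a collision. There are at most $3T^\gamma$ slots in all, so (4) becomes

$$\Pr\{\text{collision}\}\le6NM_0T^\gamma\epsilon^g(1+6M_0T^\gamma\epsilon^a)\le6NM_0\eta^{\gamma\theta}(1+6M_0\eta^{\gamma\theta}).$$

Logged users reveal no demands. The total variation bound therefore involves only the members of $F$ from slots $1,\dots,t$, whose number still satisfies (3). The rest of the argument is unchanged.

For the upper bound, run LAP with parameter $\theta$ and add the log to every archive. Lemma 1 applies with $\lambda=\gamma\theta$, and we take $\ell$ from the resulting walks. In an epoch of length $H\le T$, the archive has at least $H^\gamma$ slots. By Lemma 2, for $1\le j\le j^*$ a user fails to be $j$-tied with probability at most

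$$C\big(2^{j\gamma\theta}/H^\gamma\big)^{1/2}\le C\big(2^{j\theta}/H\big)^{1/2}.$$

Thus (9) holds, and the proof of Theorem 2 gives $R(T)\le CT^{1-1/\theta}$. ∎
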